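\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Is}{I^{\mathrm{s}}(\beta)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{How Rare Are the Bad Codebooks of Soft Covering?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random fixed-composition code $\cC$ with $M=\lfloor e^{nR}\rfloor$ codewords is used over a discrete memoryless channel with distinct rows. We ask how likely it is that the partition function $Z_n(\beta|\cC)=\sum_{\by}[P_{Y^n|\cC}(\by)]^\beta$ of the channel output has a free energy other than the annealed one. This can happen in one direction only, that of a deficit in the output R\'enyi entropy rate. For every $\beta>0$, every $R>0$, and every deficit strictly between zero and the largest possible one, we determine the logarithm of the probability to within a factor $1+o(1)$. There are three regimes. For $\beta<1$, the logarithm is of order $nM$. Its coefficient is a single-letter expression, attained by placing the whole code in one cloud of a superposition code. For $\beta=1$ (Shannon entropy), the coefficient is replaced by its convex envelope, and above the soft-covering threshold it is the information bottleneck function. For $\beta>1$, the logarithm is exponentially smaller than $M$ in magnitude, and a bad codebook typically contains a single word repeated an exponential number of times, which we identify. This last result extends to relative deviations of $Z_n$ as small as $e^{-n\gamma}$, for some $\gamma>0$. Finally, for $R>I(X;Y)$ and $\log n\ll d_n\ll n$, the divergence between the output law and the i.i.d.\ law exceeds $d_n$ with probability $\exp\{-(1+o(1))Md_n/s^\star\}$, where $s^\star$ is the strong data-processing constant. A Z-channel serves as an example.
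\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

When one of the $M=\lfloor e^{nR}\rfloor$ words of a codebook $\cC=(\bx_1,\ldots,\bx_M)$ is picked uniformly and sent over a discrete memoryless channel (DMC) $W$, the received vector has the law
\begin{equation}
P_{Y^n|\cC}(\by)=\frac1M\sum_{m=1}^M W^n(\by|\bx_m).
\end{equation}
The theory of soft covering \cite{HV} compares this law with a product law. Merhav \cite{M1} proposed to study it through the partition function
\begin{equation}
Z_n(\beta|\cC)=\sum_{\by}[P_{Y^n|\cC}(\by)]^\beta,\qquad \beta>0.
\end{equation}
For the fixed-composition ensemble, he showed that the annealed free energy $\psi(\beta,R)=\lim_n\frac1n\log\E Z_n(\beta|\cC)$ is the larger of a bulk branch and a sparse branch. He ascribed the sparse branch to rare codebooks that inflate the ensemble average. This suggests a question that is not taken up in \cite{M1}: \emph{how rare is a codebook whose free energy is atypical, and what makes it so?}

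It is convenient to measure the free energy on the scale of rates. The R\'enyi entropy of the output is $\frac1{1-\beta}\log Z_n(\beta|\cC)$. Subtract from it the R\'enyi entropy that a single codeword produces, and divide by $n$. The result is a number $R_\beta(\cC)\in[0,R]$, which we call the \emph{effective rate} of the code. At $\beta=1$ it is the mutual information per letter between the message and the output. Let $r_\beta$ be the effective rate that corresponds to $\psi(\beta,R)$. A short counting argument shows that no code of the given composition exceeds $r_\beta+o(1)$. The question is therefore about \emph{bad} codebooks, those with $R_\beta(\cC)\le a$ for some $a<r_\beta$.

Our main result (Theorem~\ref{thm:main}) answers it for the fixed-composition ensemble, for every DMC with distinct rows, and for all $\beta>0$, $R>0$ and $0<a<r_\beta$:
\begin{equation}\label{eq:intro}
-\log\Pr\{R_\beta(\cC)\le a\}\;\sim\;
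\begin{cases}
nM\,E_\beta(a), & \beta<1,\\
nM\,\breve E_1(a), & \beta=1,\\
nMe^{-na_\beta}\,[H(X)-a_\beta], & \beta>1.
\end{cases}
\end{equation}
Here $\sim$ means that the ratio tends to one, $E_\beta$ is a single-letter function, $\breve E_1$ is the lower convex envelope of $E_1$, and $a_\beta=(1-1/\beta)a$. These probabilities are doubly exponentially small, and \eqref{eq:intro} gives both the second exponent and the constant in front of it. The three lines reflect three mechanisms.
\begin{itemize}
\item For $\beta<1$, nearly every codeword has to take part in the failure. An optimal way to fail is for the whole code to fall into one conditional type class, that is, into one cloud of a superposition code. When $R$ is below the sparse-branch boundary $\Is$ of \cite{M1}, the coefficient $E_\beta(a)$ stays away from zero as $a\uparrow r_\beta$ (Theorem~\ref{thm:phase}).
\item For $\beta=1$, a fraction of the code may fail while the rest does not, and this produces the convex envelope. For $R>I(X;Y)$ we also treat sublinear deviations, down to any order larger than $\log n$. They are governed by the strong data-processing constant of the channel (Theorem~\ref{thm:moderate}).
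\item For $\beta>1$, an exponentially small fraction of the code suffices. Given that the codebook is bad, with probability tending to one it contains $(1+o(1))Me^{-na_\beta}$ copies of one word. The same mechanism already accounts for an excess of $Z_n$ over its mean by a constant factor (Theorem~\ref{thm:low}).
\end{itemize}

We next place these results among earlier ones. Cuff \cite{Cuff} proved that soft covering fails with at most doubly exponentially small probability under total variation, and Goldfeld, Cuff and Permuter \cite{GCP} did so under relative entropy. These are upper bounds for i.i.d.\ codebooks, designed for exponentially small distances. Exact exponents are known for the \emph{expected} distance; see Yagli and Cuff \cite{YC} for total variation and Yu and Tan \cite{YT} for R\'enyi divergences. For the partition function itself, \cite{M1} proves self-averaging when $\beta\ge1$ and the bulk branch dominates. There, the probability of a bad codebook is bounded by Markov's inequality, which gives a single exponential. A sequel \cite{M2} proves self-averaging of the error exponents of a related hypothesis test. In channel coding, Tamir, Merhav, Weinberger and Guill\'en i F\`abregas \cite{TMWG} bound both tails of the error exponent of a random code, one of which is doubly exponential. We know of no earlier result that determines the leading constant of a doubly exponential probability in soft covering.

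Several of our tools have precedents. The function that appears at $\beta=1$ is the conditional entropy bound of Witsenhausen and Wyner \cite{WW}, later called the information bottleneck \cite{TPB}. Lemma~\ref{lem:spread} belongs to the theory of image sizes \cite[Ch.~15]{CK}, R\'enyi versions of which were developed by Yu \cite{Yu}. The form needed here holds at one input vector for all test channels simultaneously, and this is what lets us handle the finite size of the code. Exposing the codewords one at a time, and counting the steps at which little is gained, is in the spirit of Kleitman and Winston \cite{KW}. The regime $\beta>1$ resembles the localization of upper tails in sparse random graphs \cite{HMS}, although our proof uses a different method, namely concentration of self-bounding functions \cite{BLM}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the main theorem and describes its phase structure, with one proof deferred to the Appendix. Section~\ref{sec:example} works out the Z-channel. Section~\ref{sec:app} draws some consequences, and Section~\ref{sec:conclusion} lists open problems.

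\section{Model, Definitions and Notation}
\label{sec:model}

The alphabets $\cX$ and $\cY$ are finite, $|\cX|\ge2$, and logarithms are natural. Vectors of length $n$ are set in boldface, and $W_\bx=W^n(\cdot|\bx)$. The channel may have zero entries. We assume that \emph{its rows are distinct}. This can always be arranged by merging input letters, which does not change the law of $P_{Y^n|\cC}$. We also discard output letters that cannot occur.

The input distribution $P_X$ is positive and rational, and $n\to\infty$ along the lengths for which its type class $\cT=\cT(P_X)$ is nonempty. The rate $R>0$ is fixed, and the $M=\lfloor e^{nR}\rfloor$ codewords are independent and uniform on $\cT$. The symbols $P_Y$, $H(X)$ and $I(X;Y)$ refer to $P_X\times W$. Information measures under another distribution $Q$ carry the subscript $Q$. We write $f_n\doteq g_n$ if $\frac1n\log(f_n/g_n)\to0$, and we use the standard estimates of the method of types \cite{CK} freely.

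As in \cite{M1}, let
\begin{equation}
W_\beta(y|x)=\frac{W(y|x)^\beta}{\sum_{y'}W(y'|x)^\beta},\qquad
C(\beta)=\sum_xP_X(x)\log\sum_yW(y|x)^\beta ,
\end{equation}
and let $\Is$ be the mutual information of $P_X\times W_\beta$. The rows of $W_\beta$ are distinct, so $\Is>0$. Every $\bx\in\cT$ satisfies $\sum_\by W_\bx(\by)^\beta=e^{nC(\beta)}$.

\begin{definition}[Effective rate]
For $\beta\ne1$,
\begin{equation}
R_\beta(\cC)=\frac{\frac1n\log Z_n(\beta|\cC)-C(\beta)}{1-\beta}.
\end{equation}
For $\beta=1$ we take the limiting value,
\begin{equation}\label{eq:R1}
R_1(\cC)=\frac1{nM}\sum_{m=1}^MD(W_{\bx_m}\|P_{Y^n|\cC})
=I(X;Y)-\frac1nD(P_{Y^n|\cC}\|P_Y^{\otimes n}).
\end{equation}
\end{definition}

Let $Q_{UX}$ be a distribution on $\cU\times\cX$, where $\cU$ is any finite set. A \emph{test channel} is a conditional distribution $V(y|u,x)$ that vanishes whenever $W(y|x)=0$. With $Q=Q_{UX}\times V$ and $\ell(Q)=-\E_Q\log W(Y|X)$, we have
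\begin{equation}\label{eq:identity}
H_Q(Y|U,X)-\beta\ell(Q)=\sum_xQ_X(x)\log\sum_yW(y|x)^\beta-D(V\|W_\beta|Q_{UX}).
\end{equation}
The first term on the right is $C(\beta)$ when $Q_X=P_X$.

\begin{definition}[Effective rate of a cloud]
For $\beta<1$, let
\begin{equation}\label{eq:rcloud}
r_\beta(Q_{UX})=\max_V\left[\min\{R,I_Q(X;Y|U)\}-\frac{D(V\|W_\beta|Q_{UX})}{1-\beta}\right],
\end{equation}
and let $r_1(Q_{UX})=\min\{R,I_Q(X;Y|U)\}$, evaluated at $V=W$. For $\beta\le1$ and $a\ge0$, let
\begin{equation}\label{eq:E}
E_\beta(a)=\inf\{I_Q(U;X):\ Q_X=P_X,\ r_\beta(Q_{UX})\le a\}.
\end{equation}
The lower convex envelope of $E_1$ on $[0,\infty)$ is denoted by $\breve E_1$.
\end{definition}

The choice $U=X$ gives $r_\beta(Q_{UX})=0$, so $E_\beta(a)\le H(X)$. For $\beta\le1$, we write $r_\beta$, without an argument, for the value of $r_\beta(Q_{UX})$ when $U$ is constant and $Q_X=P_X$. For $\beta>1$ we put
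\begin{equation}
r_\beta=\min\{R,R^\star(\beta)\},\qquad
R^\star(\beta)=\min_V\left[I_Q(X;Y)+\frac{D(V\|W_\beta|P_X)}{\beta-1}\right],
\end{equation}
where $Q=P_X\times V$. The quantity $R^\star(\beta)$ is the annealed phase boundary of \cite{M1}, and $0<R^\star(\beta)\le\Is\le H(X)$. In all cases $0<r_\beta\le R$. By \eqref{eq:identity}, the formula for the annealed free energy \cite[Theorem~3.1]{M1} can be written as
\begin{equation}\label{eq:annealed}
\psi(\beta,R)=C(\beta)+(1-\beta)r_\beta .
\end{equation}

A \emph{cloud of type $Q_{UX}$}, where $Q_X=P_X$, is the set of all $\bx$ that have joint type $Q_{UX}$ with a fixed vector $\bu$ of type $Q_U$. A random codeword falls in it with probability $e^{-n[I_Q(U;X)+o(1)]}$. Finally, the \emph{bottleneck function} of $W_\beta$ is
\begin{equation}
B_\beta(d)=\min\{I_Q(U;X):\ Q=Q_{UX}\times W_\beta,\ Q_X=P_X,\ I_Q(U;Y)\ge d\},
\end{equation}
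for $d\le\Is$. It is convex \cite{WW}, it vanishes for $d\le0$, and $B_\beta(d)\ge d$.

\section{The Probability of a Bad Codebook and its Phase Structure}
\label{sec:main}

Our main result is the following.

\begin{theorem}[Probability of a bad codebook]\label{thm:main}
In the model of Section~\ref{sec:model}, let $\beta>0$, $R>0$ and $0<a<r_\beta$.
\begin{itemize}
\item[(a)] If $\beta<1$, then $-\log\Pr\{R_\beta(\cC)\le a\}\sim nM\,E_\beta(a)$.
\item[(b)] If $\beta=1$, then $-\log\Pr\{R_1(\cC)\le a\}\sim nM\,\breve E_1(a)$.
\item[(c)] If $\beta>1$ and $a_\beta=(1-1/\beta)a$, then
\[
-\log\Pr\{R_\beta(\cC)\le a\}\sim nMe^{-na_\beta}[H(X)-a_\beta].
\]
\end{itemize}
In each case the coefficient is strictly positive.
\end{theorem}

The three parts are proved in the next three subsections. We begin with an elementary lemma. It excludes deviations in the opposite direction, and it shows how a cloud limits the effective rate.

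\begin{lemma}[Deterministic bounds]\label{lem:det}
(i) For every $\beta>0$, every codebook of $M$ words from $\cT$ has $R_\beta(\cC)\le r_\beta+o(1)$.

(ii) For $\beta\le1$, every codebook of at most $M$ words from a cloud of type $Q_{UX}$ has $R_\beta(\cC)\le r_\beta(Q_{UX})+o(1)$.

The $o(1)$ terms are uniform in the codebook and, for fixed $\cU$, in $Q_{UX}$.
\end{lemma}

\begin{proof}
We start with (ii). For $\beta=1$, the mutual information is at most $\log M$. It is also at most the average of $D(W_{\bx_m}\|\prod_iQ_{Y|U}(\cdot|u_i))$, and each of these divergences equals $nI_Q(X;Y|U)$.

Let $\beta<1$, and let $M'\le M$ be the size of the code. For a conditional type $V$ that is a test channel, let $N_V(\by)$ count the indices $m$ for which $(\bu,\bx_m,\by)$ has type $Q=Q_{UX}\times V$. Then
\[
\sum_\by N_V(\by)\le M'e^{nH_Q(Y|U,X)},\qquad
|\mathrm{supp}\,N_V|\le e^{n[H_Q(Y|U,X)+\min\{R,I_Q(X;Y|U)\}]}.
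\]
The second bound holds because the support has at most $\sum_\by N_V(\by)$ elements, and also at most $e^{nH_Q(Y|U)}$. By subadditivity of $t\mapsto t^\beta$ and H\"older's inequality,
\begin{align*}
Z_n(\beta|\cC)&\le\sum_Ve^{-n\beta\ell(Q)}\sum_\by\Big(\frac{N_V(\by)}{M'}\Big)^\beta\\
&\le\sum_Ve^{-n\beta\ell(Q)}\Big(\sum_\by\frac{N_V(\by)}{M'}\Big)^\beta|\mathrm{supp}\,N_V|^{1-\beta}.
\end{align*}
There are polynomially many $V$, so (ii) follows from \eqref{eq:identity}.

A constant $U$ gives (i) for $\beta\le1$. For $\beta>1$ and constant $U$, both inequalities in the last display are reversed. Moreover, $\sum_\by N_V(\by)\doteq Me^{nH_Q(Y|X)}$, and the support now enters with a negative power. Hence $\frac1n\log Z_n\ge C(\beta)+(1-\beta)r_\beta-o(1)$, which is (i).
\end{proof}

\subsection{High Temperature: A Single Cloud}

We first record the regularity properties of \eqref{eq:E}.

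\begin{lemma}[Regularity]\label{lem:reg}
Let $\beta\le1$ and $a\ge0$.
\begin{itemize}
\item[(i)] The infimum in \eqref{eq:E} is attained with $|\cU|\le|\cX|+1$. It is positive if $a<r_\beta$.
\item[(ii)] If $\|Q_X-P_X\|_1\le\eps$ and $r_\beta(Q_{UX})\le a+\eps$, then
\[
H_Q(X|U)\le H(X)-E_\beta(a)+\omega(\eps),
\]
where $\omega$ does not depend on $\cU$ or $Q_{UX}$, and $\omega(\eps)\to0$ as $\eps\to0$.
\item[(iii)] Suppose that $0<r_\beta(Q_{UX})<R$. Let $U'$ equal $U$ with probability $1-\eps$, and a marked copy of $X$ with probability $\eps>0$, the choice being independent of $(U,X)$. Then $r_\beta(Q_{U'X})<r_\beta(Q_{UX})$.
\end{itemize}
\end{lemma}

\begin{proof}
For a distribution $q$ on $\cX$ and $\lambda\in[0,1]$, put
\[
G_\lambda(q)=\max_v\Big[\lambda I(q,v)-\frac{D(v\|W_\beta|q)}{1-\beta}\Big]\quad(\beta<1),
\qquad G_\lambda(q)=\lambda I(q,W)\quad(\beta=1).
\]
Here $v$ ranges over the channels from $\cX$ to $\cY$ that vanish where $W$ does, and $I(q,v)$ is the mutual information of $q\times v$. The function $G_\lambda$ is continuous, is at least $\lambda I(q,W_\beta)$, and vanishes at point masses.

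The bracket equals $\lambda H(qv)+(\frac1{1-\beta}-\lambda)H(v|q)$ plus a linear function of $v$, where $H(qv)$ is the output entropy and $H(v|q)$ the conditional entropy. It is therefore concave in $v$. Since $\min\{R,I\}=\min_\lambda[(1-\lambda)R+\lambda I]$, the minimax theorem gives
\begin{equation}\label{eq:dual}
r_\beta(Q_{UX})=\min_{0\le\lambda\le1}\Big[(1-\lambda)R+\sum_uQ_U(u)G_\lambda(Q_{X|U=u})\Big].
\end{equation}
For $\beta=1$, \eqref{eq:dual} is immediate.

Fix an optimal $\lambda$. By the support lemma \cite[Ch.~15]{CK}, $\cU$ can be reduced to $|\cX|+1$ letters while preserving $Q_X$, $H_Q(X|U)$ and the sum in \eqref{eq:dual}. This does not increase $r_\beta(Q_{UX})$. On a fixed alphabet $r_\beta(Q_{UX})$ is continuous, so attainment in (i), and part (ii), follow by compactness. If $U$ is independent of $X$ and $Q_X=P_X$, then \eqref{eq:dual} gives $r_\beta(Q_{UX})=r_\beta$. This proves the positivity in (i).

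For (iii), an optimal $\lambda$ is positive, because $r_\beta(Q_{UX})<R$. The sum in \eqref{eq:dual} is then positive as well. Otherwise $X$ would be a function of $U$, as the rows of $W_\beta$ are distinct, and $r_\beta(Q_{UX})$ would vanish. Passing to $U'$ multiplies this sum by $1-\eps$.
\end{proof}

The next lemma is the core of the converse. Informally, every set of inputs has an element from which the set looks at least as spread out as a cloud of the same size, through all test channels at once.

\begin{lemma}[One input vector for all test channels]\label{lem:spread}
For every $\eps\in(0,\frac12)$, the following holds for all $n\ge n_0(\eps,W)$. Let $A\subseteq\cT$ be nonempty, and let $\nu\ge0$ be a function on $\cY^n$ with $\sum_\by\nu(\by)\le1$. Then there are $\bx\in A$ and a distribution $Q_{UX}$ with
\begin{equation}\label{eq:spread}
\|Q_X-P_X\|_1\le\eps,\qquad \frac1n\log|A|\le H_Q(X|U)+\eps,
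\end{equation}
such that for every test channel $V$, with $Q=Q_{UX}\times V$, the set
\[
\mathcal B_V=\big\{\by:\ W_\bx(\by)\ge e^{-n[\ell(Q)+\eps]},\ \ \nu(\by)\le e^{-n[H_Q(Y|U)-\eps]}\big\}
\]
has at least $e^{n[H_Q(Y|U,X)-\eps]}$ elements. In addition, $W_\bx(\mathcal B_W)\ge1-\eps$.
\end{lemma}

\begin{proof}
By increasing $\nu$, we may assume that it is a probability distribution. Let $q$ and $v$ range as in the previous proof. The functions $H(q)$, $H(qv)$, $H(v|q)$ and $\ell(q\times v)$ are uniformly continuous. Choose a mesh, smaller than $\eps/4$ in the $\ell_1$ norm, such that moving $q$ and $v$ by at most the mesh changes each of them by at most $\eps/4$. Let $\cU$ be a finite net of distributions $q$ with this mesh. Let $\mathcal V$ be such a net of channels $v$, containing $W$.

Let $\mathbf X$ be uniform on $A$. Let $q_i$ be the conditional law of $X_i$ given $X^{i-1}$, and let $U_i\in\cU$ be a nearest net point to $q_i$. Define $Q_{UX}(u,x)=\hat P(u)\,u(x)$, where $\hat P$ is the empirical distribution of $U_1,\ldots,U_n$. Thus $Q_{UX}$ is a function of $\mathbf X$.

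Fix a map $\pi:\cU\to\mathcal V$ and put $v_i=\pi(U_i)$. Given $\mathbf X$, draw the letters $Y_i\sim v_i(\cdot|X_i)$ independently. Conditionally on $(X^{i-1},Y^{i-1})$, the pair $(X_i,Y_i)$ then has law $q_i\times v_i$. Consequently, the variables
\begin{gather*}
\one\{X_i=x\},\qquad -\log q_i(X_i),\qquad -\log v_i(Y_i|X_i),\\
-\log(q_iv_i)(Y_i),\qquad -\log W(Y_i|X_i)
\end{gather*}
have conditional means $q_i(x)$, $H(q_i)$, $H(v_i|q_i)$, $H(q_iv_i)$ and $\ell(q_i\times v_i)$, respectively. Their second moments are bounded by a constant that depends only on $W$. By Chebyshev's inequality for martingales, the average of each variable over $i$ is within $n^{-1/3}$ of the average of its conditional means, except with probability $O(n^{-1/3})$.

Next, the ratio $\nu(Y_i|Y^{i-1})/(q_iv_i)(Y_i)$ has conditional mean at most one. The product of these ratios therefore has mean at most one, and
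\[
\nu(\mathbf Y)\le n\prod_{i=1}^n(q_iv_i)(Y_i)
\]
except with probability at most $1/n$. Let $\mathcal G_\pi$ be the event that all the above estimates hold.

The number of maps $\pi$ does not depend on $n$, so $\E\sum_\pi\Pr\{\mathcal G_\pi^c|\mathbf X\}=O(n^{-1/3})$. Hence there is one $\bx\in A$ with $\Pr\{\mathcal G_\pi|\mathbf X=\bx\}\ge1-\eps$ for all $\pi$. Take this $\bx$ and its $Q_{UX}$. Since $\bx$ has type $P_X$ and $\prod_iq_i(x_i)=1/|A|$, the estimates for the first two variables give \eqref{eq:spread}.

Given $V$, let $\pi(u)$ be a nearest net point to $V(\cdot|u,\cdot)$. Every outcome $\by$ for which $\mathcal G_\pi$ holds lies in $\mathcal B_V$, and it has conditional probability at most $e^{-n[H_Q(Y|U,X)-\eps/2]}$. Together these outcomes have conditional probability at least $1-\eps$, which gives the bound on $|\mathcal B_V|$. For $V=W$ we have $\pi\equiv W$, and the conditional law of $\mathbf Y$ is $W_\bx$. This gives the last assertion.
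\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Lower bound on the probability.} By Lemma~\ref{lem:reg}(i) and (iii), there is a $Q_{UX}$ with $Q_X=P_X$, with $r_\beta(Q_{UX})<a$, and with $I_Q(U;X)$ arbitrarily close to $E_\beta(a)$. Approximate it by joint types with marginal $P_X$. All $M$ codewords fall in a given cloud of that type with probability $e^{-nM[I_Q(U;X)+o(1)]}$. In that case $R_\beta(\cC)\le a$ for large $n$, by Lemma~\ref{lem:det}(ii).

\emph{Upper bound on the probability.} Put $z=C(\beta)+(1-\beta)a$, so that the event in question is $\{Z_n\le e^{nz}\}$. We expose the codewords one by one. Let
\begin{equation}\label{eq:pm}
p_m=\frac1M\sum_{j=1}^mW_{\bx_j},\qquad m=0,1,\ldots,M,
\end{equation}
and for a function $p\ge0$ on $\cY^n$ let
\[
\Xi(\bx,p)=\sum_{\by:\,W_\bx(\by)>0}W_\bx(\by)\Big[p(\by)+\frac{W_\bx(\by)}M\Big]^{\beta-1}.
\]
By concavity, $p_m^\beta-p_{m-1}^\beta\ge\beta(p_m-p_{m-1})p_m^{\beta-1}$ wherever $p_m>0$. Summing over $m$ and $\by$ gives
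\begin{equation}\label{eq:tel}
\frac\beta M\sum_{m=1}^M\Xi(\bx_m,p_{m-1})\le Z_n(\beta|\cC).
\end{equation}

Call $p$ \emph{admissible} if $\sum_\by p(\by)^\beta\le e^{nz}$, and let
\[
A(p)=\{\bx\in\cT:\ \Xi(\bx,p)\le ne^{nz}/\beta\}.
\]
Call the index $m$ \emph{idle} if $p_{m-1}$ is admissible and $\bx_m\in A(p_{m-1})$. If $Z_n\le e^{nz}$, then every $p_m$ is admissible, and by \eqref{eq:tel} at least $M(1-1/n)$ indices are idle. We claim that, uniformly over admissible $p$,
\begin{equation}\label{eq:claim}
|A(p)|\le e^{n[H(X)-E_\beta(a)+o(1)]}.
\end{equation}
Granting this, each index is idle with conditional probability at most $e^{-n[E_\beta(a)-o(1)]}$, given the earlier codewords. A union bound over the set of idle indices then gives
\[
\Pr\{Z_n\le e^{nz}\}\le2^M\exp\{-nM(1-1/n)[E_\beta(a)-o(1)]\},
\]
as required.

To prove \eqref{eq:claim}, suppose that $A(p)$ is nonempty, and apply Lemma~\ref{lem:spread} to $A(p)$ and $\nu=e^{-nz}p^\beta$. Let $\bx$ and $Q_{UX}$ be as provided by the lemma, and let $V$ be any test channel. Each term of $\Xi(\bx,p)$ is at least
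\[
\tfrac12\min\big\{W_\bx(\by)p(\by)^{\beta-1},\ W_\bx(\by)^\beta M^{1-\beta}\big\}.
\]
On $\mathcal B_V$ we have $p(\by)\le e^{n[z-H_Q(Y|U)+\eps]/\beta}$. We sum over $\mathcal B_V$ only and use $\bx\in A(p)$. For large $n$, at least one of the following inequalities must hold:
\begin{align*}
H_Q(Y|U,X)-\ell(Q)+\tfrac{1-\beta}\beta[H_Q(Y|U)-z]&\le z+O(\eps),\\
H_Q(Y|U,X)-\beta\ell(Q)+(1-\beta)R&\le z+O(\eps).
\end{align*}
Multiplied by $\beta$ and rearranged, the first inequality becomes the second, with $I_Q(X;Y|U)$ in place of $R$. By \eqref{eq:identity} and \eqref{eq:spread}, we get in both cases
\[
\min\{R,I_Q(X;Y|U)\}-\frac{D(V\|W_\beta|Q_{UX})}{1-\beta}\le a+O(\eps),
\]
with an implied constant that depends only on $\beta$ and $W$. As $V$ was arbitrary, $r_\beta(Q_{UX})\le a+O(\eps)$. Now \eqref{eq:spread} and Lemma~\ref{lem:reg}(ii) yield \eqref{eq:claim}, on letting $\eps\to0$.
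\end{proof}

\subsection{Unit Temperature: The Information Bottleneck}

For $\beta<1$, almost every codeword had to be idle. For $\beta=1$, the contributions of the codewords are averaged on the logarithmic scale, so that some of them can make up for others.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
When $V=W$, we have $I_Q(U;X)\ge I(X;Y)-I_Q(X;Y|U)$. Hence $E_1(b)\ge r_1-b$ for all $b\ge0$, and $\breve E_1(a)\ge r_1-a>0$.

\emph{Lower bound on the probability.} Let $\theta\in[0,1]$ and $b_1,b_2\ge0$ satisfy $\theta b_1+(1-\theta)b_2<a$. Take two clouds whose types approach the minimizers for $E_1(b_1)$ and $E_1(b_2)$. With probability
\[
\exp\{-nM[\theta E_1(b_1)+(1-\theta)E_1(b_2)+o(1)]\},
\]
the first $\lfloor\theta M\rfloor$ codewords fall in the first cloud and the others fall in the second. Conditioning on the group of the message reduces the mutual information by at most $\log2$. Lemma~\ref{lem:det}(ii), applied to each group, therefore gives $R_1(\cC)\le\theta b_1+(1-\theta)b_2+o(1)$. We optimize over $\theta,b_1,b_2$ and use the continuity of the convex function $\breve E_1$ at $a>0$.

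\emph{Upper bound on the probability.} With $p_m$ as in \eqref{eq:pm}, put
\[
\xi(\bx,p)=\sum_\by W_\bx(\by)\log\frac{W_\bx(\by)}{p(\by)+W_\bx(\by)/M},\qquad \xi_m=\xi(\bx_m,p_{m-1}).
\]
Since $p_m$ has total mass at most one, $0\le\xi_m\le nR$. For each $\by$,
\[
\sum_m(p_m-p_{m-1})\log\frac{p_M}{p_m}\le\int_0^{p_M}\log\frac{p_M}t\,dt=p_M .
\]
Summing over $\by$ and using \eqref{eq:R1}, we obtain
\begin{equation}\label{eq:tel1}
\frac1M\sum_{m=1}^M\xi_m\le nR_1(\cC)+1 .
\end{equation}

Fix $b\ge0$ and a function $p\ge0$ of total mass at most one. If the set $A=\{\bx\in\cT:\xi(\bx,p)\le nb\}$ is nonempty, apply Lemma~\ref{lem:spread} to it, with $\nu=p$ and $V=W$. In this case $\ell(Q)=H_Q(Y|U,X)$. On $\mathcal B_W$, the logarithm in $\xi(\bx,p)$ is therefore at least $n[r_1(Q_{UX})-2\eps]-\log4$. By the log-sum inequality, the terms outside $\mathcal B_W$ add up to at least $-1$. Since $W_\bx(\mathcal B_W)\ge1-\eps$, it follows that $r_1(Q_{UX})\le b+O(\eps)$. By Lemma~\ref{lem:reg}(ii),
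\[
\Pr\{\xi_m\le nb\,|\,\bx_1,\ldots,\bx_{m-1}\}\le e^{-n[E_1(b)-o(1)]},
\]
uniformly in $m$ and in the earlier codewords.

We use this bound on a finite grid of values of $b$ covering $[0,R]$, and then let the mesh tend to zero. For every $\lambda\ge0$, this gives
\[
\E\{e^{-\lambda\xi_m}\,|\,\bx_1,\ldots,\bx_{m-1}\}\le\exp\Big\{-n\inf_{b\ge0}[E_1(b)+\lambda b]+o(n)\Big\}.
\]
By \eqref{eq:tel1} and the Chernoff bound,
\[
\Pr\{R_1(\cC)\le a\}\le\exp\Big\{-nM\Big(\inf_{b\ge0}[E_1(b)+\lambda(b-a)]-o(1)\Big)\Big\}.
\]
Let $-\lambda$ be the slope of a supporting line of the nonincreasing function $\breve E_1$ at $a$. The infimum is then at least $\breve E_1(a)$.
\end{proof}

Above the soft-covering threshold, inequality \eqref{eq:tel1} also settles much smaller deviations. Let
\begin{equation}
s^\star=\sup_{q\ne P_X}\frac{D(qW\|P_Y)}{D(q\|P_X)}\in(0,1]
\end{equation}
be the strong data-processing constant. It tensorizes \cite{AG}: every distribution $\mu$ on $\cX^n$ satisfies $D(\mu W^n\|P_Y^{\otimes n})\le s^\star D(\mu\|P_X^{\otimes n})$.

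\begin{theorem}[Sublinear deviations]\label{thm:moderate}
Let $R>I(X;Y)$, $d_n/\log n\to\infty$ and $d_n/n\to0$. Then
\begin{equation}
-\log\Pr\big\{D(P_{Y^n|\cC}\|P_Y^{\otimes n})\ge d_n\big\}\sim\frac{Md_n}{s^\star}.
\end{equation}
\end{theorem}

\begin{proof}
Write $P=P_Y^{\otimes n}$ and $f_m=1+p_{m-1}/P$. Every $\bx\in\cT$ has $D(W_\bx\|P)=nI(X;Y)$, so \eqref{eq:R1} and \eqref{eq:tel1} give
\[
D(P_{Y^n|\cC}\|P)\le1+\frac1M\sum_m\E_{W_{\bx_m}}\log\frac{p_m}P .
\]
Now $p_m/P\le f_m\cdot[1+W_{\bx_m}/(MP)]$. Under $W_\bx$, the variable $\log(W_\bx/P)$ has mean $nI(X;Y)$ and variance $O(n)$. As $R>I(X;Y)$, Chebyshev's inequality gives $\E_{W_\bx}\log[1+W_\bx/(MP)]=O(1)$. Hence
\[
D(P_{Y^n|\cC}\|P)\le O(1)+\frac1M\sum_m\zeta_m(\bx_m),\qquad \zeta_m(\bx)=\E_{W_\bx}\log f_m .
\]
The function $\zeta_m$ is determined by the first $m-1$ codewords. By the Gibbs variational principle, used twice, and by tensorization,
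\begin{align*}
\log\E_{P_X^{\otimes n}}e^{\zeta_m/s^\star}
&\le\frac1{s^\star}\max_\mu\big[\E_{\mu W^n}\log f_m-D(\mu W^n\|P)\big]\\
&\le\frac{\log\E_Pf_m}{s^\star}\le\frac{\log2}{s^\star}.
\end{align*}
The uniform law on $\cT$ is at most $(n+1)^{|\cX|}P_X^{\otimes n}$. By the Chernoff bound, the probability in question is at most $\exp\{-M[d_n/s^\star-O(\log n)]\}$.

For the other direction, fix $\eta>0$ and $q$ with $qW\ne P_Y$. Let
\[
l=\lceil(1+\eta)d_n/D(qW\|P_Y)\rceil,
\]
and let $q_l\to q$ be types of length $l$. Suppose that the first $l$ letters of every codeword have type $q_l$. Superadditivity of the divergence from a product law, followed by convexity, gives
\[
D(P_{Y^n|\cC}\|P)\ge\sum_{i\le l}D(P_{Y_i|\cC}\|P_Y)\ge lD(q_lW\|P_Y)\ge d_n
\]
for large $n$. The other $n-l$ letters of such a codeword have a type $q'=P_X+O(l/n)$. A random codeword has the required form with probability at least
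\[
(n+1)^{-2|\cX|}e^{-lD(q_l\|P_X)-(n-l)D(q'\|P_X)}=e^{-l[D(q\|P_X)+o(1)]},
\]
because $(n-l)D(q'\|P_X)=O(l^2/n)$. Raise this to the power $M$, let $\eta\to0$, and optimize over $q$.
\end{proof}

\subsection{Low Temperature: A Single Repeated Word}

A word that appears $k$ times in the codebook contributes $(k/M)^\beta e^{nC(\beta)}$ to $Z_n$ on its own. For $\beta>1$, this turns out to be the dominant way to produce an excess, even a very small one. The next theorem is proved in the Appendix.

\begin{theorem}[Localization]\label{thm:low}
For every $\beta>1$ and $R>0$ there is a $\gamma>0$, depending also on $W$ and $P_X$, with the following property. Suppose that $\Delta_n\ge e^{-n\gamma}\,\E Z_n(\beta|\cC)$ and $\Delta_n=o(e^{nC(\beta)})$, and let
\[
k_n=M\big(\Delta_ne^{-nC(\beta)}\big)^{1/\beta}.
\]
\begin{itemize}
\item[(i)] We have
\[
-\log\Pr\{Z_n(\beta|\cC)\ge\E Z_n(\beta|\cC)+\Delta_n\}\sim k_n\log\frac{k_n|\cT|}M .
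\]
\item[(ii)] Let $N_1\ge N_2$ be the two largest multiplicities of words in $\cC$. Conditionally on the event in (i), $N_1/k_n\to1$ and $N_2/k_n\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The event $\{R_\beta(\cC)\le a\}$ is the event of Theorem~\ref{thm:low} with
\[
\Delta_n=e^{n[C(\beta)-(\beta-1)a]}-\E Z_n .
\]
Since $a<r_\beta$, \eqref{eq:annealed} shows that the second term is exponentially smaller than the first. Since $a>0$, we have $\Delta_n=o(e^{nC(\beta)})$. So the theorem applies, with $k_n\sim Me^{-na_\beta}$ and $\log(k_n|\cT|/M)=n[H(X)-a_\beta]+o(n)$. Finally, $a_\beta<r_\beta\le H(X)$.
\end{proof}

\subsection{Phase Structure of the Cost of Failure}

The phase boundaries of \cite{M1} reappear when one asks for the cost of a small deficit.

\begin{theorem}[Phase structure]\label{thm:phase}
\leavevmode
\begin{itemize}
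\item[(a)] For $\beta<1$,
\[
\lim_{a\uparrow r_\beta}E_\beta(a)=B_\beta(\Is-R).
\]
This limit is positive if and only if $R<\Is$.
\item[(b)] For $\beta=1$ and $0<a<r_1$,
\[
\breve E_1(a)=
\begin{cases}
B_1(I(X;Y)-a), & R\ge I(X;Y),\\[4pt]
\displaystyle\min_{0\le b\le a}\frac{R-a}{R-b}\,B_1(I(X;Y)-b), & R<I(X;Y).
\end{cases}
\]
\item[(c)] For $\beta>1$, the limit of $\frac1n\log(-\log\Pr\{R_\beta(\cC)\le a\})$ is $R-a_\beta$. As $a\uparrow r_\beta$, it tends to $R/\beta$ if $R\le R^\star(\beta)$, and to $R-(1-1/\beta)R^\star(\beta)$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The limit is the infimum of $I_Q(U;X)$ subject to $r_\beta(Q_{UX})<r_\beta$. Let $Q=Q_{UX}\times W_\beta$, so that $I_Q(X;Y|U)=\Is-I_Q(U;Y)$. The maximum in \eqref{eq:rcloud} can equal $R$ only if the divergence vanishes. Hence $r_\beta(Q_{UX})=R$ if and only if $I_Q(X;Y|U)\ge R$.

If $R\le\Is$, then $r_\beta=R$, and the constraint reads $I_Q(U;Y)>\Is-R$. Revealing $X$ with a small probability shows that the infimum does not change when the inequality is made weak. If $R>\Is$, then $0<r_\beta<R$. Lemma~\ref{lem:reg}(iii), applied to a constant $U$, then shows that the infimum is zero.

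(b) We have $E_1(b)=B_1(I(X;Y)-b)$ for $b<R$, and $E_1(b)=0$ for $b\ge R$. If $R\ge I(X;Y)$, this function is convex. Otherwise, each of the two pieces is convex, so the envelope at $a$ mixes one point $b\le a$ of the first piece with one point of the second. The smallest possible weight on $b$ is $(R-a)/(R-b)$.

(c) This follows from Theorem~\ref{thm:main}(c) and $r_\beta=\min\{R,R^\star(\beta)\}$.
\end{proof}

The table collects the three regimes.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
 & $\beta<1$ & $\beta=1$ & $\beta>1$\\
\midrule
Order of $-\log\Pr$ & $nM$ & $nM$ & $nMe^{-na_\beta}$\\
Codewords involved & nearly all & a positive fraction & $Me^{-na_\beta}$\\
An optimal location & one cloud & one cloud & one word\\
Boundary in $R$ & $\Is$ & $I(X;Y)$ & $R^\star(\beta)$\\
\bottomrule
\end{tabular}
\end{center}

\section{A Numerical Example}
\label{sec:example}

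Consider a Z-channel with $W(0|0)=1$ and $W(1|1)=t$, and a uniform input. Let $h$ be the binary entropy function. For $0\le\lambda\le1$, the second derivative of $q\mapsto h(tq)-\lambda h(q)$ has the sign of $\lambda-t+t(1-\lambda)q$, so the function is first concave and then convex. By the envelope method of \cite{WW}, an optimal $U$ has $\Pr\{X=1|U\}\in\{0,q\}$. The bottleneck function is thus given parametrically by
\begin{equation}\label{eq:Z}
d=h(t/2)-\frac{h(tq)}{2q},\qquad B_1(d)=\log2-\frac{h(q)}{2q},\qquad \tfrac12\le q\le1,
\end{equation}
and $s^\star=-\log(1-t/2)/\log2$. We take $t=0.55$, as in \cite{M1}, so that $I(X;Y)=0.244$.

\medskip\noindent
{\em Unit temperature.} For $R\ge I(X;Y)$ and $0<d<I(X;Y)$, the divergence from $P_Y^{\otimes n}$ is at least $nd$ with probability $\exp\{-nM[B_1(d)+o(1)]\}$. Some values are:
\begin{center}
\begin{tabular}{lcccc}
\toprule
$q$ & 0.6 & 0.7 & 0.8 & 0.9\\
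\midrule
$d$ & 0.060 & 0.112 & 0.159 & 0.203\\
$B_1(d)$ & 0.132 & 0.257 & 0.380 & 0.513\\
\bottomrule
\end{tabular}
\end{center}
In the optimal cloud, all codewords are zero on a common set of $n(1-\frac1{2q})$ positions. The constant of Theorem~\ref{thm:moderate} is $1/s^\star\approx2.16$.

\medskip\noindent
{\em High temperature.} Let $\beta=\frac12$ and $R=0.12$. The channel $W_\beta$ is a Z-channel with $t\approx0.525$, and $\Is\approx0.230>R$. Theorem~\ref{thm:phase}(a) and \eqref{eq:Z}, with $q\approx0.708$, give $\lim_{a\uparrow R}E_\beta(a)\approx0.267$. Any fixed deficit, however small, therefore costs at least about $0.267n$ nats per codeword.

\medskip\noindent
{\em Low temperature.} Let $\beta=2$ and $R=0.12$. The sparse branch dominates here \cite{M1}, so $r_2=0.12$. For $a=0.10$,
\[
-\log\Pr\{R_2(\cC)\le0.10\}\sim(\log2-0.05)\,ne^{0.07n}.
\]
A typical codebook in this event has about $e^{0.07n}$ copies of one word among its $e^{0.12n}$ codewords.

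\section{Applications and Implications}
\label{sec:app}

\noindent
1.~{\em The meaning of the sparse branch.}
Lemma~\ref{lem:det}(i), Theorem~\ref{thm:main} and the Borel--Cantelli lemma give $\frac1n\log Z_n(\beta|\cC)\to\psi(\beta,R)$ almost surely, for all $\beta>0$ and $R>0$. The limit includes the sparse branch. Contrary to the interpretation offered in \cite{M1}, that branch is thus not caused by rare codebooks. A fixed output vector rarely has a codeword unusually close to it, but every codebook has output vectors unusually close to its codewords.

\medskip\noindent
2.~{\em Replicas.}
Rare codebooks do dominate the moments of $Z_n$, but only those of exponentially large order. For $\beta>1$, $0\le\rho<R$ and $N=e^{n\rho}$,
\begin{equation}
\lim_{n\to\infty}\frac1{nN}\log\E\{Z_n(\beta|\cC)^N\}=\max\{\psi(\beta,R),\ C(\beta)-\beta(R-\rho)\}.
\end{equation}
Indeed, $Z_n^N=e^{nN[C(\beta)-(\beta-1)R_\beta(\cC)]}$, with $0\le R_\beta(\cC)\le r_\beta+o(1)$. For $0<a<r_\beta$, Theorem~\ref{thm:main}(c) shows that $-\frac1{nN}\log\Pr\{R_\beta(\cC)\le a\}$ tends to zero if $a_\beta>R-\rho$, and to infinity if $a_\beta<R-\rho$. The moment is therefore governed by the effective rate $\min\{r_\beta,\frac\beta{\beta-1}(R-\rho)\}$. In the sparse phase, the critical number of replicas is $M^{1/\beta}$ on the exponential scale.

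\medskip\noindent
3.~{\em Soft covering with high probability.}
Doubly exponential bounds are used to meet many secrecy constraints at once \cite{Cuff,GCP}. For the fixed-composition ensemble, Theorems~\ref{thm:main}(b) and~\ref{thm:moderate} give the best possible such bounds for relative entropy, in the ranges they cover. Above the threshold, the rate enters only through the factor $M$. Criteria of order $\beta>1$, such as the collision probability, are less robust. By Theorem~\ref{thm:low}, the event $Z_n\ge2\,\E Z_n$ has second exponent $R-(1-1/\beta)r_\beta$, which is smaller than $R$ at every rate.

\section{Conclusion}
\label{sec:conclusion}

We have found the leading term of the log-probability that a random fixed-composition code has a deficient output R\'enyi entropy, at every positive order and every positive rate. The mechanism changes abruptly at $\beta=1$, from a collective displacement of the code to the repetition of one word.

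Several questions remain open. For $\beta\le1$, we have shown that clouds attain the optimal cost, but not that a typical bad codebook resembles a cloud. We have not treated total variation, or divergences of order $\log n$ and below. It would also be interesting to find the largest $\gamma$ in Theorem~\ref{thm:low}, and to describe the crossover between the three regimes when $\beta\to1$ together with $n\to\infty$.

\appendix
\section*{Appendix: Proof of Theorem~\ref{thm:low}}
\setcounter{section}{1}
\setcounter{theorem}{0}

Throughout, $\|\cdot\|$ is the $\ell_\beta$ norm on $\cY^n$, and $k=k_n$. Let $w_\bx=e^{-nC(\beta)/\beta}W_\bx$. Then $w_\bx^\beta=W_\beta^n(\cdot|\bx)$ and $\|w_\bx\|=1$. Put
\[
S=\sum_{m=1}^Mw_{\bx_m},\qquad \tau=(\E\|S\|^\beta)^{1/\beta},\qquad L=\log\frac{k|\cT|}M .
\]
Since $\|S\|^\beta=M^\beta e^{-nC(\beta)}Z_n$, the event to be studied is
\[
\mathcal E=\{\|S\|^\beta\ge\tau^\beta+k^\beta\},
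\]
and the hypotheses read $\tau^\beta\le e^{n\gamma}k^\beta$ and $k=o(M)$. Let $\mathcal F$ be the set of nonnegative functions of norm at most one in the dual space. For $f\in\mathcal F$, put $g_f(\bx)=\sum_\by f(\by)w_\bx(\by)\in[0,1]$. By duality, $\|S\|=\max_{f\in\mathcal F}\sum_mg_f(\bx_m)$.

We use the following concentration result for self-bounding functions \cite[Corollary~3.7 and Theorem~6.12]{BLM}. If $T=\sup_g\sum_mg(\bx_m)$, where $g$ ranges over a fixed class of functions with values in $[0,b]$, then for all $t>0$,
\begin{equation}\label{eq:sb}
\mathrm{Var}\,T\le b\,\E T,\qquad \Pr\{T\ge\E T+t\}\le\exp\Big\{-\frac{t^2}{2b(\E T+t)}\Big\}.
\end{equation}
We also need to know that one dual function cannot be aligned with many words.

\begin{lemma}[Few aligned words]\label{lem:few}
(i) For every $\delta>0$ there is an $\eps>0$ such that, for large $n$ and all $f\in\mathcal F$, at most $e^{n\delta}$ words $\bx\in\cT$ have $g_f(\bx)>e^{-n\eps}$.

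(ii) There is a $c_0>0$ such that, for all $n$ and all $f\in\mathcal F$, at most one word has $g_f(\bx)>1-c_0$.
\end{lemma}

\begin{proof}
(i) Choose $\alpha>0$ such that Hamming balls of radius $\alpha n$ have at most $e^{n\delta/2}$ elements. The rows of $W_\beta$ are distinct. So there is a $\kappa>0$ such that any two words at distance more than $\alpha n$ have Bhattacharyya coefficient at most $e^{-n\kappa}$ under $W_\beta$. Fix $0<\eta<\min\{\delta/2,\kappa\}$.

Suppose that more than $e^{n\delta}$ words have $g_f(\bx)>e^{-n\eps}$. We can greedily select $N=\lceil e^{n\eta}\rceil$ of them at mutual distances more than $\alpha n$. Their maximum-likelihood decoding regions $\Lambda_\bx$ for $W_\beta$ are disjoint, and the union--Bhattacharyya bound gives $\|w_\bx\one_{\Lambda_\bx^c}\|^\beta\le Ne^{-n\kappa}$. Summing over the selected words,
\[
Ne^{-n\eps}\le\Big\|\sum_\bx w_\bx\Big\|\le N^{1/\beta}+N(Ne^{-n\kappa})^{1/\beta}.
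\]
This fails for large $n$ if $\eps<\min\{\eta(1-1/\beta),(\kappa-\eta)/\beta\}$.

(ii) The function $(s,t)\mapsto(s^{1/\beta}+t^{1/\beta})^\beta$ is concave and homogeneous of degree one, hence superadditive. If $x_i\ne x_i'$, then summing out all coordinates other than $i$ gives
\[
\|w_\bx+w_{\bx'}\|^\beta\le\sum_y\big[W_\beta(y|x_i)^{1/\beta}+W_\beta(y|x_i')^{1/\beta}\big]^\beta .
\]
The right side is less than $2^\beta$, by the equality condition in Minkowski's inequality, and it takes finitely many values. Hence $g_f(\bx)+g_f(\bx')\le2(1-c_0)$ for some fixed $c_0>0$.
\end{proof}

Fix $\delta=\min\{R,\Is\}/(8\beta)$. We require $\gamma\le\delta/2$, and we shall decrease $\gamma$ further in Steps~1 and~4. Superadditivity of $t\mapsto t^\beta$ gives $\tau\ge M^{1/\beta}$. Together with Jensen's inequality, it also gives $\tau\ge\|\E S\|\ge M|\cT|^{1/\beta-1}$. Since $k\ge e^{-n\gamma}\tau$ and $H(X)\ge\Is$, we have for large $n$
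\begin{equation}\label{eq:scales}
k\ge e^{7n\delta},\qquad 7n\delta\le L\le nH(X).
\end{equation}

\medskip\noindent
{\em Step 1: lower bound on $\Pr\{\mathcal E\}$.}
Fix $\eta>0$ and a word $\bx_0\in\cT$, and put $k'=\lceil(1+\eta)k\rceil$. Define a planted law by drawing a random codebook and overwriting a uniformly chosen set of $k'$ codewords with $\bx_0$. If $N_0$ is the multiplicity of $\bx_0$, the density of the planted law with respect to the original one is
\[
\binom{N_0}{k'}\,|\cT|^{k'}\Big/\binom M{k'} .
\]
When $N_0\le2k'$, this is at most $(4k'|\cT|/M)^{k'}$. Under the planted law, $N_0\le2k'$ with probability tending to one, because $M/|\cT|=ke^{-L}=o(k)$.

Under the planted law, $\|S\|^\beta\ge(k')^\beta+\|S'\|^\beta$, where $S'$ is the sum over the $M-k'$ codewords that were not overwritten. Now let $S$ refer to the codebook before overwriting. Given that codebook, the mean of $S'$ is $(1-k'/M)S$, so $\E\|S'\|\ge(1-k'/M)\E\|S\|$. Integrating the tail bound in \eqref{eq:sb}, with $b=1$, gives $\tau\le\E\|S\|+O(\sqrt\tau)$. The variance bound in \eqref{eq:sb} then shows that, with probability tending to one, $\|S'\|\ge\tau(1-k'/M-\tau^{-1/3})$. In that case,
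\[
\tau^\beta-\|S'\|^\beta\le\beta\tau^\beta\Big(\frac{k'}M+\tau^{-1/3}\Big)
\le O(k^\beta)\,e^{n\gamma}\Big(\frac\tau M+\tau^{-1/3}\Big).
\]
By \eqref{eq:annealed}, $\tau/M\doteq e^{-n(1-1/\beta)r_\beta}$. So the right side is $o(k^\beta)$ if $\gamma$ is small enough, and $\mathcal E$ has planted probability tending to one. It follows that $\Pr\{\mathcal E\}\ge\frac12(4k'|\cT|/M)^{-k'}$ for large $n$. Letting $\eta\to0$,
\begin{equation}\label{eq:lower}
\Pr\{\mathcal E\}\ge e^{-(1+o(1))kL}.
\end{equation}

\medskip\noindent
{\em Step 2: many codewords in a small set.}
For constants $c>0$ and $0<\delta'\le3\delta$, let $\mathcal A(c,\delta')$ be the event that some set of at most $e^{n\delta'}$ words contains at least $ck$ codewords, counted with multiplicity. By \eqref{eq:scales}, there are $e^{o(k)}$ such sets. A binomial variable with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$. Hence
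\begin{equation}\label{eq:count}
\Pr\{\mathcal A(c,\delta')\}\le\exp\{-ck[L-n\delta'-O(1)]\}.
\end{equation}
In particular, $\Pr\{\mathcal A(5,3\delta)\}\le e^{-2kL}$ for large $n$.

Call a word \emph{heavy} if its multiplicity is at least $ke^{-2n\delta}$, and \emph{light} otherwise. Split $S=S_{\rm h}+S_{\rm l}$ accordingly. Outside $\mathcal A(5,3\delta)$ there are at most $e^{3n\delta}$ heavy words, since any $\lceil5e^{2n\delta}\rceil$ of them would contain at least $5k$ codewords. Consequently, the heavy words contain fewer than $5k$ codewords in all.

\medskip\noindent
{\em Step 3: the light words.}
For $\bx\in\cT$, let $D_\bx$ be the set of vectors $\by$ whose empirical mutual information with $\bx$ is at least $\Is/2$. By the method of types, $\|w_\bx\one_{D_\bx^c}\|^\beta=W_\beta^n(D_\bx^c|\bx)$ is exponentially small. Also, $D_\bx$ occupies a fraction at most $e^{-n[\Is/2-o(1)]}$ of each type class in $\cY^n$.

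Let $\mathcal D$ be the family of unions of at most $e^{3n\delta}$ sets $D_\bx$, so that $|\mathcal D|=e^{o(k)}$. By permutation symmetry, $\E\{S(\by)^\beta\}$ depends only on the type of $\by$. Hence
\begin{equation}\label{eq:local}
\E\|S\one_D\|^\beta\le e^{-n[\Is/2-3\delta-o(1)]}\,\tau^\beta,\qquad D\in\mathcal D,
\end{equation}
where $\Is/2-3\delta>0$.

Let $\eps$ correspond to $\delta$ in Lemma~\ref{lem:few}(i). Put $b=e^{-n\eps}$ and $K=\max\{k,\tau\}$. For $D\subseteq\cY^n$, define
\[
T_D=\sup_{f\in\mathcal F:\ \mathrm{supp}f\subseteq D}\ \sum_{m=1}^M\min\{g_f(\bx_m),b\}\ \le\ \|S\one_D\| .
\]
The truncation at $b$ makes $T_D$ very sharply concentrated. Since $\E T_D\le\tau$, \eqref{eq:sb} gives
\[
\Pr\{T_D\ge\E T_D+Kb^{1/4}\}\le\exp\{-Kb^{-1/2}/4\}.
\]
Let $\mathcal G$ be the event that $\mathcal A(5,3\delta)$ does not occur, and that $T_D\le\E T_D+Kb^{1/4}$ for $D=\cY^n$ and for all $D\in\mathcal D$. As $b^{-1/2}$ grows exponentially while $L=O(n)$, a union bound gives $\Pr\{\mathcal G^c\}\le2e^{-2kL}$ for large $n$.

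For each $f\in\mathcal F$, the light words with $g_f>b$ contain at most $e^{n\delta}\cdot ke^{-2n\delta}$ codewords. Therefore, for every $D$,
\begin{equation}\label{eq:light}
\|S_{\rm l}\one_D\|\le T_D+ke^{-n\delta}.
\end{equation}

\medskip\noindent
{\em Step 4: the excess is due to the heavy words.}
Suppose that $\mathcal G$ occurs, and let $D\in\mathcal D$ be the union of the sets $D_\bx$ over the heavy words. By \eqref{eq:local} and \eqref{eq:light}, $\|S_{\rm l}\one_D\|/K$ is exponentially small. So is $\|S_{\rm h}\one_{D^c}\|/K$, because $S_{\rm h}$ has fewer than $5k$ terms. Using \eqref{eq:light} also with $\cY^n$ in place of $D$, we obtain
\[
\|S\one_D\|\le\|S_{\rm h}\|+Ke^{-nc_1},\qquad \|S\one_{D^c}\|\le\tau+Ke^{-nc_1},
\]
for a constant $c_1>0$ that does not depend on $\gamma$. Since $\|S_{\rm h}\|\le5k$,
\[
\|S\|^\beta\le\|S_{\rm h}\|^\beta+\tau^\beta+O(K^\beta e^{-nc_1}).
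\]
We have $K^\beta\le e^{n\gamma}k^\beta$, so the last term is $o(k^\beta)$ once $\gamma<c_1$. Thus, on $\mathcal E\cap\mathcal G$,
\begin{equation}\label{eq:heavy}
\|S_{\rm h}\|\ge(1-o(1))k .
\end{equation}

\medskip\noindent
{\em Step 5: conclusion.}
Fix $\eta\in(0,1)$. Put $\delta'=\eta\delta$, and let $\eps'$ correspond to $\delta'$ in Lemma~\ref{lem:few}(i). On $\mathcal E\cap\mathcal G$, choose $f\in\mathcal F$ that attains the norm of $S_{\rm h}$, and let $A=\{\bx:g_f(\bx)>e^{-n\eps'}\}$. Then $|A|\le e^{n\delta'}$. The heavy codewords outside $A$ contribute at most $5ke^{-n\eps'}$ to $\|S_{\rm h}\|$. For large $n$, \eqref{eq:heavy} therefore gives
\begin{equation}\label{eq:final}
\sum_{m:\,\bx_m\in A}g_f(\bx_m)\ge(1-\eta)k .
\end{equation}
Since $g_f\le1$, the event $\mathcal A(1-\eta,\delta')$ occurs. By \eqref{eq:scales}, $n\delta'\le\eta L/7$, so \eqref{eq:count} yields
\[
\Pr\{\mathcal E\}\le2e^{-2kL}+\exp\{-(1-\eta)(1-\eta/7-o(1))kL\}.
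\]
As $\eta$ is arbitrary, this and \eqref{eq:lower} prove part (i).

For part (ii), note that $(1+\eta)(1-\eta/7)>1$. By \eqref{eq:lower} and \eqref{eq:count}, the events $\mathcal G^c$ and $\mathcal A(1+\eta,\delta')$ both have conditional probability tending to zero, given $\mathcal E$. Suppose that $\mathcal E$ occurs and that neither of them does. Then $N_1+N_2\le(1+\eta)k$, and $A$ contains at most $(1+\eta)k$ codewords. By Lemma~\ref{lem:few}(ii), all words but one have $g_f\le1-c_0$. Hence \eqref{eq:final} implies
\[
(1-\eta)k\le(1-c_0)(1+\eta)k+c_0N_1,
\]
so that $N_1\ge(1-2\eta/c_0)k$. Since $\eta$ is arbitrary, part (ii) follows. \qed

\begin{thebibliography}{99}

\bibitem{AG}
R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann.\ Probab.}, vol.~4, no.~6, 1976.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

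\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{Cuff}
P.~Cuff, ``Soft covering with high probability,'' \emph{Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2016.

\bibitem{GCP}
Z.~Goldfeld, P.~Cuff, and H.~H.~Permuter, ``Semantic-security capacity for wiretap channels of type II,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~62, no.~7, 2016.

\bibitem{HV}
T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~39, no.~3, 1993.

\bibitem{HMS}
M.~Harel, F.~Mousset, and W.~Samotij, ``Upper tails via high moments and entropic stability,'' \emph{Duke Math.\ J.}, vol.~171, no.~10, 2022.

\bibitem{KW}
D.~J.~Kleitman and K.~J.~Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol.~41, 1982.

\bibitem{M1}
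N.~Merhav, ``A statistical-physics refinement of soft covering,'' arXiv:2605.01839, 2026.

\bibitem{M2}
N.~Merhav, ``Soft covering via hypothesis testing: typical-code exponents and mismatched detection,'' arXiv:2606.08124, 2026.

\bibitem{TMWG}
R.~Tamir, N.~Merhav, N.~Weinberger, and A.~Guill\'en i F\`abregas, ``Large deviations behavior of the logarithmic error probability of random codes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~66, no.~11, 2020.

\bibitem{TPB}
N.~Tishby, F.~C.~Pereira, and W.~Bialek, ``The information bottleneck method,'' \emph{Proc.\ 37th Allerton Conf.\ on Communication, Control, and Computing}, 1999.

\bibitem{WW}
H.~S.~Witsenhausen and A.~D.~Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~21, no.~5, 1975.

\bibitem{YC}
S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~65, no.~10, 2019.

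\bibitem{Yu}
L.~Yu, ``Strong Brascamp--Lieb inequalities,'' arXiv:2102.06935, 2021.

\bibitem{YT}
L.~Yu and V.~Y.~F.~Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~65, no.~3, 2019.

\end{thebibliography}

\end{document}
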